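# Auto-Calibration without Imaging: The Sampling Threshold for Coil Sensitivities in Parallel MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel MRI, $C$ coils with unknown sensitivities observe one $N$-pixel image at $L$ random frequencies. We ask how large $L$ must be for the data to determine the sensitivities, whether or not the image can be recovered. For generic sensitivities spanned by $k$ low-frequency sinusoids, the threshold is $L\asymp N^{1-1/r}$. The integer $r$ depends only on the frequency band and on $C$, and is essentially $\lfloor k/C\rfloor+1$ for large $C\le k$. Above the threshold, an eigenvector computation recovers the sensitivities exactly, with no calibration region and no sparsity. Below it, they are not identifiable. Additional coils thus lower the exponent, until it saturates at $1/2$ near $C=k/2$. We also bound the minimax calibration error under noise from both sides, with matching rates at low noise.

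**Keywords:** Self-calibration, Parallel MRI (pMRI), Blind deconvolution, Identifiability, Random sampling, Minimax estimation.

## 1 Introduction

An instrument whose response is unknown must learn it from the same data that it uses to measure. Auto-calibration is usually analyzed as a joint problem, which counts as solved when both the instrument and the signal have been recovered. Yet the instrument often has few parameters and the signal very many. Calibration might therefore be possible long before reconstruction is.

We study this possibility in the model of Ni and Strohmer [1],
$$y_c=F_\Omega(s_c\odot x)+\sigma w_c,\qquad s_c=Bh_c,\qquad c=1,\dots,C. \tag{1}$$
Here $x\in\mathbb C^N$ is the image, $F_\Omega$ is the Fourier transform restricted to a random set $\Omega$ of about $L$ frequencies, and $w_c$ is noise. The sensitivities $s_c$ lie in the range of a known $B\in\mathbb C^{N\times k}$, with unknown coefficients $H=[h_1|\cdots|h_C]$. We take $B$ to be the low-frequency sinusoidal basis, one of the two practical choices named in [1].

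The pairs $(H,x)$ and $(\lambda H,x/\lambda)$ give the same data, so at best we can find the line $\mathbb CH$. Our question is the following.

> How many random samples per coil determine the sensitivities when no prior is imposed on the image, and how does this number depend on the number of coils?

There are $CL$ equations and $N+kC$ unknowns, which suggests the answer $L\approx N/C$. The true answer is smaller by a power of $N$. Samples that happen to fall close together share unknowns. A large enough group of them satisfies linear relations that involve the coils but not the image. Calibration is therefore a birthday problem, and the main task is to find the size of the group.

### 1.1 Notation and outline

We write $\odot$ for the entrywise product, $\operatorname{ran}$ for the range and $\|\cdot\|$ for the operator norm. For $\kappa\in\mathbb Z^d$, put $u^\kappa=u_1^{\kappa_1}\cdots u_d^{\kappa_d}$. Distances in $\mathbb Z^d$ are in the maximum norm. The sine of the angle between $\mathbb CH$ and $\mathbb CH'$ is denoted by $\operatorname{dist}(H,H')$. It is a metric on lines.

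Section 2 reviews earlier work, and Section 3 defines the exponent and the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 contains the proofs. The Appendix treats the randomly permuted basis of [1].

## 2 Related work

### 2.1 Related work in auto-calibration and compressive sensing

Building on SparseLift [2], Ni and Strohmer [1] lift (1) to a block-sparse linear problem. They state a guarantee for $n$-sparse images when $L\gtrsim kn$, up to coherence and logarithmic factors, and $C\gtrsim k\log N$. Their analysis permutes the rows of $B$ at random, and they point out that a fixed $B$ would be preferable. They also observe that the benefit of extra coils saturates. Other results on compressive blind problems [3, 4, 5] likewise rely on sparsity.

In k-space, (1) is a multichannel convolution with short filters. With complete outputs, the filters can be found by cross-relations [6] or by the subspace method [7]. See [8] for two dimensions and [9] for nonasymptotic bounds. In one dimension, the ratio $(k-1)/(C-1)$ is familiar from the minimal length of multichannel inverse filters [10].

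For incomplete outputs, Markovsky [11] and Alsalti et al. [12] identify linear systems from the kernels of fully observed submatrices of a Hankel matrix. Estimating covariances from the observed pairs goes back at least to Parzen [13]. Our estimators combine these two ideas with [7].

### 2.2 Developments in calibration methods in pMRI

GRAPPA [14], ESPIRiT [15] and their refinements [16] learn local linear relations from a fully sampled calibration region. The closest rigorous result is the MOCCA method of Plonka and Riebe [17], which uses our coil model with $k=25$ or $49$. They prove almost sure exact recovery of the sensitivities from a fully sampled block. Calibrationless methods such as SAKE [18] and ENLIVE [19] need no such block, but we know of no sampling threshold for them. For known sensitivities, recovery guarantees are given by Chun and Adcock [20].

### 2.3 Our contributions

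Cross-relations need fully sampled patches of $k$ points. A random mask contains these only when $L\gtrsim N^{1-1/k}$, whatever the number of coils. We replace $k$ by the optimal integer $r$ and prove a converse that applies to every method (Theorem 1). We then estimate $r$ in all dimensions (Theorem 2) and quantify the effect of noise (Theorem 3). To our knowledge, the threshold and the minimax rates are new.

The basis is fixed throughout, and this matters. If its rows are permuted as in [1], exact calibration without an image prior needs at least order $N/\log N$ samples (Proposition 1).

## 3 Problem setup

Pixels and frequencies are indexed by $\mathbb Z_M^d$, so $N=M^d$. Let $\hat x=Fx$ be the unitary DFT. For $m\ge2$ and $C\ge2$, put
$$K=\{0,\dots,m-1\}^d,\qquad k=m^d,\qquad B(t,\kappa)=e^{-2\pi i\kappa\cdot t/M}\quad(\kappa\in K).$$
Centering the band at zero would only modulate the image. Model (1) becomes
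$$y_c(\omega)=\sum_{\kappa\in K}H_{\kappa c}\,\hat x(\omega+\kappa)+\sigma w_c(\omega),\qquad\omega\in\Omega. \tag{2}$$
We identify $h_c$ with the polynomial $\sum_\kappa H_{\kappa c}u^\kappa$.

Call $H$ *generic* if its entries are algebraically independent over $\mathbb Q$. This holds for almost every $H$, and almost surely in the complex spherical model of [1]. We use it in one way only: a matrix whose entries are integer polynomials in $H$ has its largest possible rank at every generic $H$.

### 3.1 Patterns and clusters

A *pattern* is a finite nonempty set $A\subset\mathbb Z^d$. It *occurs* at $\omega$ if $\omega+A\subset\Omega$. Define
$$y_A(\omega)=\big(y_c(\omega+\alpha)\big)_{\alpha\in A,\;c\le C},\qquad v_A(\omega)=\big(\hat x(\omega+\beta)\big)_{\beta\in A+K}.$$
Without noise,
$$y_A(\omega)=E_A(H)\,v_A(\omega),$$
where row $(\alpha,c)$ of $E_A(H)$ lists the coefficients of $u^\alpha h_c$. The left kernel of $E_A(H)$ consists of the *annihilating filters* on $A$. These are the tuples $(g_c)$ of Laurent polynomials with exponents in $A$ such that $\sum_cg_ch_c=0$.

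Two points $\omega,\omega'$ of $\mathbb Z^d$ or $\mathbb Z_M^d$ are *adjacent* if $\omega+K$ meets $\omega'+K$. The connected components of $\Omega$ are its *clusters*. By (2), different clusters involve disjoint sets of entries of $\hat x$.

### 3.2 The calibration order

For a finite family $\mathcal F$ of patterns, let
$$V_{\mathcal F}(H)=\{H':\operatorname{ran}E_A(H')\subseteq\operatorname{ran}E_A(H)\text{ for all }A\in\mathcal F\}.$$
This linear space contains $H$. It is the projection onto the variable $H'$ of the solution space of the linear system
$$E_A(H')=E_A(H)X_A,\qquad A\in\mathcal F, \tag{3}$$
with unknowns $H'$ and $(X_A)$. Its dimension is determined by the ranks of this system and of the $E_A(H)$, so it is the same for all generic $H$.

**Definition.** The family $\mathcal F$ is *determining* if $V_{\mathcal F}(H)=\mathbb CH$ for generic $H$. The *calibration order* $r=r(d,m,C)$ is the least $j$ for which some determining family consists of patterns with at most $j$ points.

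Lemma 4 shows that $2\le r\le k$.

The matrix $E_A(H)$ is unchanged by translating $A$, and it is a direct sum over the components of $A$. Let $\mathcal F_j$ be the finite family of connected patterns with at most $j$ points, translated so that the minimum of each coordinate is zero. Then $r$ is the least $j$ for which $\mathcal F_j$ is determining. In particular, finitely many rank computations give $r$.

Every $A\in\mathcal F_r\cup\{K\}$ satisfies
$$A+K\subset Q:=\{0,\dots,rm-1\}^d.$$

### 3.3 Optimization problem

Let $p=L/N$, and let $\rho_A$ be the generic rank of $E_A$. Given a Hermitian matrix $\hat\Sigma_A$ of order $C|A|$, let $\hat\Pi_A$ project onto eigenvectors for its $C|A|-\rho_A$ smallest eigenvalues. We solve the eigenvector problem
$$\hat H\in\operatorname*{argmin}_{\|H'\|_F=1}\ \sum_{A\in\mathcal F}\|\hat\Pi_AE_A(H')\|_F^2 \tag{4}$$
in one of two versions.

**Pattern estimator.** Take a minimal determining subfamily $\mathcal F\subset\mathcal F_r$. Each member lowers the dimension of $V_{\mathcal F}$, so $|\mathcal F|\le kC$. Put
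$$\hat\Sigma_A=\frac1{Np^{|A|}}\sum_{\omega+A\subset\Omega}y_A(\omega)y_A(\omega)^*.$$

**Pair estimator.** Take $\mathcal F=\{K\}$, and estimate each entry from the pairs that are present:
$$\hat\Sigma_K\big((\alpha,c),(\alpha',c')\big)=\frac1{Np^{|\{\alpha,\alpha'\}|}}\sum_{\omega+\{\alpha,\alpha'\}\subset\Omega}y_c(\omega+\alpha)\overline{y_{c'}(\omega+\alpha')}.$$

Given $\mathcal F$, both run in time polynomial in $N$, $k$ and $C$.

## 4 Main result

### 4.1 Assumptions and main theorems

**(A1)** The basis $B$ is as in Section 3, $H$ is generic, and $M\ge rm$.

**(A2)** Each frequency belongs to $\Omega$ independently with probability $p=L/N$. The reduction factor is $R=1/p$.

**(A3)** The image is fixed and *$\theta$-rich*: for every nonzero $f\in\mathbb C^Q$, the sum $\sum_\beta f_\beta\hat x(\omega+\beta)$ is nonzero for at least $\theta N$ frequencies $\omega$.

Some condition on the image is needed, since $x=0$ reveals nothing. Condition (A3) does not involve magnitudes, and it is mild.

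**Lemma 1.**

(a) Suppose $x$ is supported in a cube of side at most $(1-\eta)M$ and has more than $drmM^{d-1}$ nonzero pixels. Then $x$ is $\eta^d$-rich.

(b) For almost every $x$ and every $S\subset Q$, any $|S|$ of the vectors $(\hat x(\omega+\beta))_{\beta\in S}$ with distinct $\omega$ are linearly independent. In particular, almost every $x$ is $(1-|Q|/N)$-rich.

Part (a) covers every object of moderate size that leaves a margin in the field of view.

**Theorem 1 (Threshold).** Assume (A1) and (A2), and let $\sigma=0$ and $0<\epsilon<1$.

(a) Suppose that
$$L\le\epsilon^{1/r}\Big(\frac{N}{2^dek}\Big)^{1-1/r}.$$
With probability at least $1-\epsilon$, the following holds for every image $x$. The data are also produced by infinitely many pairs $(H',x')$ with pairwise non-proportional $H'$. The images $x'$ can be taken $C|\Omega|$-sparse in any prescribed basis.

(b) Suppose that (A3) holds and
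$$L\ge8\Big(\frac{k+\log(kC/\epsilon)}{\theta}\Big)^{1/r}N^{1-1/r}.$$
With probability at least $1-\epsilon$, every pair $(H',x')$ producing the data has $H'\in\mathbb CH$, and the pattern estimator returns a multiple of $H$.

**Remark.** For fixed $d,m,C$, the threshold corresponds to $o(N)$ measurements in total, far too few to determine an unrestricted image. Above it, every noiseless recovery guarantee for known coils also holds for unknown coils, up to the global scalar. By (a), knowing that the image is $n$-sparse does not lower the threshold when $n\gtrsim N^{1-1/r}$. We claim no converse for sparser images.

The next theorem describes the exponent. Put
$$r_0=\max\Big\{2,\ \Big\lfloor\frac{k-1}{C-1}\Big\rfloor+1\Big\}.$$

**Theorem 2 (The role of the number of coils).**

(a) We always have $r_0\le r\le k$.

(b) If $C\ge k$, then $r=2$. If $d=1$, then $r\le\lceil(k-1)/(C-1)\rceil+1$.

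(c) For every $d$ and $\delta>0$ there is a $C_0$ such that, whenever $C_0\le C\le k$,
$$\Big\lfloor\frac kC\Big\rfloor+1\ \le\ r\ \le\ \Big\lfloor(1+\delta)\frac kC\Big\rfloor+1.$$

Hence $r=r_0$ exactly in each of the following cases:

- $C=2$ or $C\ge k$;
- $d=1$ and $C-1$ divides $k-1$;
- eventually along any sequence with $d$ fixed, $C\to\infty$ and $k/C$ converging to a non-integer.

For large $k$, the threshold reaches its floor $\sqrt N$ at $C=(\tfrac12+o(1))k$. Further coils do not change the exponent.

For noisy data, we replace (A3) by a quantitative condition. Fix $0<\gamma<1$ and $\Gamma>2$.

**(A4)** The $w_c(\omega)$ are independent standard complex Gaussians, and $0\le\sigma\le1$. The image belongs to the class $\mathcal X$ defined by
$$\frac1N\sum_\omega|\hat x(\omega)|^4\le\Gamma,\qquad\frac1N\sum_\omega\Big|\sum_{\beta\in Q}f_\beta\hat x(\omega+\beta)\Big|^2\ge\gamma\|f\|_2^2\quad\text{for all }f\in\mathbb C^Q.$$

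Let $\mathcal U$ be a sufficiently small closed ball around a generic $H_\star$. The *minimax error* $\mathcal E$ is the infimum of all $\zeta\ge0$ for which some estimator, knowing $p$ and $\sigma$, satisfies
$$\mathbb P\big(\operatorname{dist}(\hat H,H)\le\zeta\big)\ge3/4\qquad\text{for all }H\in\mathcal U,\ x\in\mathcal X.$$
From here on, constants in $\lesssim$ depend only on $d,m,C,\gamma,\Gamma$ and $\mathcal U$.

**Theorem 3 (Minimax error).** Assume (A2) and (A4). Let $q=2$ if $r=r_0$, and $q=1$ otherwise. There are constants $\lambda_0,\lambda_1>0$ such that the following hold for all large $M$.

(a) If $L\le\lambda_0N^{1-1/r}$, then
$$\min\Big\{1,\frac{R^{q/2}}{\sqrt N}\Big\}\lesssim\mathcal E\lesssim\min\Big\{1,\frac R{\sqrt N}\Big\}.$$

(b) If $L\ge\lambda_1N^{1-1/r}$, then
$$\frac{\min\{R^{q/2},\ \sigma R^{r/2}\}}{\sqrt N}\lesssim\mathcal E\lesssim\frac{\min\{R,\ \sigma R^{r/2}\}}{\sqrt N}.$$

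**Remark.** When $r=r_0$, the bounds match, and the noiseless error has three regimes:

- It is of constant order up to $L\asymp\sqrt N$.
- It decays like $\sqrt N/L$ up to $L\asymp N^{1-1/r}$.
- It is zero beyond that point.

The middle regime is consistent with Theorem 1(a), whose competing images depend on the mask.

For every $r$, the bounds in (b) match when $\sigma\le R^{-(r-1)/2}$. Acceleration then amplifies calibration noise by $R^{r/2}$, in contrast to the factor $\sqrt R$ in the usual SNR formula for parallel imaging. For $r>r_0$, a gap of at most $\sqrt R$ remains in the other cases.

The rest of this section states the lemmas behind the theorems.

### 4.2 A sufficient condition and a necessary condition

**Lemma 2.** Assume (A1) and $\sigma=0$, and let $\Omega$ be any mask.

(a) Let $\mathcal F$ be determining. Suppose that for each $A\in\mathcal F$, the vectors $v_A(\omega)$ at the occurrences of $A$ span $\mathbb C^{A+K}$. Then the conclusion of Theorem 1(b) holds, with the estimator built on $\mathcal F$.

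(b) If every cluster has fewer than $r$ points, then the conclusion of Theorem 1(a) holds.

### 4.3 Patterns in a random mask

**Lemma 3.** Assume (A2) and $M\ge rm$.

(a) The number $\nu_j$ of samples lying in clusters with at least $j$ points satisfies $\mathbb E\nu_j\le Np\,(2^dekp)^{j-1}$.

(b) Assume (A3), let $A\in\mathcal F_r$, and suppose $\mu:=\theta Np^r/r^2\ge2rk$. With probability at least $1-e^{-\mu/8}$, the vectors $v_A(\omega)$ at the occurrences of $A$ span $\mathbb C^{A+K}$.

### 4.4 Determining families

**Lemma 4.** If $H$ is generic and $(C-1)|A|\le k-1$, then $E_A(H)$ is surjective. The family $\mathcal F_1$ is not determining, and $\{K\}$ is determining.

The first statement holds for patterns of every shape, which is what the converse needs. Upper bounds on $r$ come from a combinatorial certificate.

**Lemma 5.** Let $P\subset K$ contain $0$ and $(m-1,\dots,m-1)$, with $|P|\le C$. A finite family $\mathcal F$ is determining if both of the following hold.

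1. $A+P=A+K$ for every $A\in\mathcal F$.
2. The graph on $P$ that links two points when their difference lies in some $A-A$, $A\in\mathcal F$, is connected.

**Lemma 6.**

(a) For an integer $a\ge1$, if $C\ge(\lceil(m-1)/a\rceil+1)^d$, then $r\le a^{d-1}(a+1)$.

(b) Let $j\ge2$, and let $D$ be a positive multiple of $j$. Then $r\le j$ whenever
$$C\ge\lceil m/j\rceil m^{d-1}+2dDm^{d-1}+\lceil m/D\rceil^d.$$

### 4.5 Stability

**Lemma 7.** Let $\mathcal F$ be the family of either estimator, and let $H\in\mathcal U$. Suppose that for every $A\in\mathcal F$ there is a matrix $T_A\succeq\frac\gamma2I$ with
$$\|\hat\Sigma_A-\sigma^2I-E_A(H)T_AE_A(H)^*\|\le\zeta.$$
Then every solution of (4) satisfies $\operatorname{dist}(\hat H,H)\lesssim\zeta$.

## 5 Examples

The following values come from Theorem 2 and Lemma 6(a). We report no numerical experiments.

| $d$ | $k$ | $C$ | $r$ | Threshold |
|---|---|---|---|---|
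| 1 | 7 | 2 | 7 | $N^{6/7}$ |
| 1 | 7 | 3 | 4 | $N^{3/4}$ |
| 1 | 7 | 4 | 3 | $N^{2/3}$ |
| 2 | 25 | 2 | 25 | $N^{24/25}$ |
| 2 | 25 | 9 | between 4 and 6 | between $N^{3/4}$ and $N^{5/6}$ |
| 2 | 25 | $\ge25$ | 2 | $N^{1/2}$ |

Consider a $256\times256$ image with $k=25$ and $C=9$. The proof of Lemma 6(a) shows that the $2\times3$ and $3\times2$ rectangles form a determining family. For each of them, $|A+K|=42$. By Lemmas 1(b) and 2(a), 42 occurrences of each rectangle calibrate the coils for almost every image. At $R=3$, each rectangle has about 90 expected occurrences. The expected number of fully sampled $5\times5$ patches is below $10^{-7}$.

The results have three limitations. We have no closed formula for $r$ in all cases, as the fifth row shows. Exact recovery relies on exactly band-limited sensitivities. Finally, images with strongly decaying spectra satisfy (A4) only with a large $\Gamma$, although this does not affect Theorem 1.

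## 6 Proofs

### 6.1 Proof of Lemma 1

(a) A nonzero polynomial of degree less than $b\le M$ in each of $d$ variables is nonzero at no fewer than $(M-b)^d$ points of any $M\times\cdots\times M$ product grid. This follows from the univariate case by induction on $d$.

For $f\ne0$, put $\phi(t)=\sum_\beta f_\beta e^{-2\pi i\beta\cdot t/M}$. The sum in (A3) equals $F(\phi\odot x)(\omega)$. The function $\phi$ has at most $N-(M-rm)^d\le drmM^{d-1}$ zeros, so $\phi\odot x\ne0$.

Up to a unimodular factor, $F(\phi\odot x)$ is therefore a nonzero polynomial of degree less than $(1-\eta)M$ in each variable $e^{-2\pi i\omega_j/M}$. It is nonzero at no fewer than $\eta^dN$ frequencies.

(b) We use an argument familiar from work on Snevily's conjecture [21]. Regard the entries of $\hat x$ as indeterminates. In the square matrix $(\hat x(\omega_i+\beta))_{i,\beta}$, each indeterminate appears at most once in each row and each column.

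Pick one that appears, say $j$ times. The coefficient of its $j$th power in the determinant is, up to sign, a smaller determinant with the same property. By induction, the determinant is a nonzero polynomial, so it is nonzero almost everywhere. Taking $S=Q$, we see that a hyperplane contains fewer than $|Q|$ of the vectors. ∎

### 6.2 Proof of Lemma 2

(a) The observed vectors $y_A(\omega)$ span $\operatorname{ran}E_A(H)$. Thus $\hat\Pi_A$ projects onto the orthogonal complement of this range. The objective in (4) then vanishes exactly on $V_{\mathcal F}(H)=\mathbb CH$.

If $(H',x')$ gives the same data, then $\operatorname{ran}E_A(H)\subseteq\operatorname{ran}E_A(H')$. The rank is maximal at $H$, so the two ranges are equal. Hence $H'\in V_{\mathcal F}(H)=\mathbb CH$.

(b) Choose $\Delta\in V_{\mathcal F_{r-1}}(H)\setminus\mathbb CH$ and put $H_\tau=H+\tau\Delta$. These matrices are pairwise non-proportional. For $A\in\mathcal F_{r-1}$, we have $\operatorname{ran}E_A(H_\tau)\subseteq\operatorname{ran}E_A(H)$. Equality holds for all but finitely many $\tau$, because some minor of order $\rho_A$ is nonzero at $\tau=0$.

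Lift a cluster to $\mathbb Z^d$ along a spanning tree. This writes it as $\omega+A$ with $A\in\mathcal F_{r-1}$. Since $M\ge rm$, the set $A+K$ embeds in $\mathbb Z_M^d$. By the equality of ranges, we can choose $\hat x'$ on $\omega+A+K$ so that $H_\tau$ reproduces the data of this cluster. These sets are disjoint for different clusters, so the choices are compatible.

Finally, the data vector is a linear combination of the data vectors that $H_\tau$ produces from the elements of any given basis of $\mathbb C^N$. They lie in a space of dimension $C|\Omega|$, so at most $C|\Omega|$ of them are needed. ∎

### 6.3 Proof of Lemma 3 and Theorem 1

(a) In a graph of maximum degree at most $D$, each vertex lies in at most $(eD)^{j-1}$ connected sets of $j$ vertices [22, Lemma 2.1]. Our adjacency graph has degree less than $(2m-1)^d\le2^dk$. A sample counted by $\nu_j$ lies in a connected $j$-subset of $\Omega$, and a given $j$-set is sampled with probability $p^j$. Summing proves the claim.

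(b) We test translates of $A$ one at a time, and keep the span of the vectors $v_A(\omega)$ from successful tests. While this span is proper, some nonzero functional annihilates it. By (A3), at least $\theta N$ positions then have $v_A(\omega)$ outside the span.

Each tested translate meets at most $r^2$ translates. In each of the first $J=\lceil\theta N/r^2\rceil$ steps, we can therefore choose such a position whose translate is disjoint from all earlier ones. Given the past, the test $\omega+A\subset\Omega$ succeeds with probability $p^{|A|}\ge p^r$. Each success raises the dimension of the span.

At most $|A+K|\le rk\le\mu/2$ successes are needed. Since $Jp^r\ge\mu$, Chernoff's inequality bounds the failure probability by
$$\mathbb P\big(\mathrm{Bin}(J,p^r)<\mu/2\big)\le e^{-\mu/8}.\qquad∎$$

*Proof of Theorem 1.* Under the hypothesis of (a), $\mathbb P(\nu_r>0)\le\mathbb E\nu_r\le\epsilon$. Now apply Lemma 2(b).

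For (b), note that $8^r\ge8r^3$ for integers $r\ge2$. The hypothesis therefore gives $\mu\ge8r(k+\log(kC/\epsilon))$. Apply Lemma 3(b) to each of the at most $kC$ patterns in $\mathcal F$, take a union bound, and use Lemma 2(a). ∎

### 6.4 Proof of Lemma 4

For surjectivity, it suffices to find one $H$ with no nonzero annihilating filter on $A$. Choose $C|A|$ points of $(\mathbb C\setminus\{0\})^d$ in general position, and divide them into groups $Z_1,\dots,Z_C$ of size $|A|$. General position ensures two properties:

- Evaluations at any $k$ or fewer of the points are linearly independent on polynomials with exponents in $K$.
- No nonzero Laurent polynomial with exponents in $A$ vanishes on a whole group.

Fix $c$, and consider the polynomials with exponents in $K$ that vanish on all groups other than $Z_c$. Since $(C-1)|A|+1\le k$, evaluation at each point of $Z_c$ is a nonzero functional on this space. We can thus choose $h_c$ in it with no zero on $Z_c$.

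If $\sum_cg_ch_c=0$, then each $g_c$ vanishes on $Z_c$, and hence $g_c=0$. This proves surjectivity.

For a one-point pattern, $E_A(H)=H^T$. Thus $V_{\mathcal F_1}(H)$ contains $GH$ for every $G\in\mathbb C^{k\times k}$, and $\mathcal F_1$ is not determining.

For $c\ge2$, the filter with $g_1=h_c$, $g_c=-h_1$ and all other entries zero is annihilating on $K$. Every $H'\in V_{\{K\}}(H)$ therefore solves the linear system
$$h_ch_1'=h_1h_c',\qquad c\ge2.$$
At $h_1=1$ and $h_2=\dots=h_C=u^{(m-1,\dots,m-1)}$, the degree bounds force $h_1'$ to be constant. The solution space there is a line. At a generic $H$ it can be no larger. ∎

### 6.5 Proof of Lemma 5

List $P$ as $\kappa^1,\dots,\kappa^C$, with repetitions if necessary. Let $H^0$ have the monomial columns $h_c=u^{\kappa^c}$. Row $(\alpha,c)$ of $E_A(H^0)$ is the unit vector at $\alpha+\kappa^c$. By condition 1, $E_A(H^0)$ is injective.

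Consider a solution of (3) at $H^0$. If $\alpha+\kappa^c=\alpha'+\kappa^{c'}$ with $\alpha,\alpha'\in A$, then two rows of $E_A(H^0)$ coincide. So do the corresponding rows of $E_A(H')$, which gives
$$u^{-\kappa^c}h_c'=u^{-\kappa^{c'}}h_{c'}'.$$
By condition 2, there is a single Laurent polynomial $f$ with $h_c'=u^{\kappa^c}f$ for all $c$. Since $P$ contains two opposite corners of $K$, the polynomial $f$ is constant. Injectivity then determines every $X_A$.

So (3) has a one-dimensional solution space at $H^0$. At a generic $H$, the solution space is no larger and contains $(H,(I)_A)$. Hence $V_{\mathcal F}(H)=\mathbb CH$. ∎

### 6.6 Proof of Lemma 6 and Theorem 2

(a) Let $P_0$ consist of $m-1$ and the multiples of $a$ in $[0,m-1)$, and put $P=P_0^d$. Then $|P|\le C$. For $i\le d$, let $A_i$ be the box with $a+1$ points in direction $i$ and $a$ points in every other direction.

The gaps in $P_0$ are at most $a$. Hence $A_i+P=A_i+K$, and consecutive points of $P$ in direction $i$ are linked by $A_i$. Lemma 5 applies to $\{A_1,\dots,A_d\}$.

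(b) Let $\Lambda=\{\kappa\in\mathbb Z^d:j\mid\kappa_1\}$, and let $e_1,\dots,e_d$ be the unit vectors. Take $P=P_1\cup P_2\cup P_3$, where

- $P_1=\Lambda\cap K$;
- $P_2$ consists of the points of $K$ within distance $D$ of $\mathbb Z^d\setminus K$;
- $P_3=(e_1+D\mathbb Z^d)\cap K$.

The three terms in the hypothesis bound the sizes of these sets, and $P_2$ contains the corners. Let $\mathcal F$ consist of all $j$-point subsets of $\{0,\dots,D\}^d$ whose first coordinates are distinct modulo $j$.

*Condition 1.* Let $\beta=\alpha+\kappa$ with $\alpha\in A$ and $\kappa\in K$. There is an $\alpha'\in A$ with $\beta-\alpha'\in\Lambda$. If $\beta-\alpha'\in K$, then $\beta\in A+P_1$. Otherwise $\kappa$ is within distance $D$ of a point outside $K$, so $\beta\in A+P_2$.

*Condition 2.* Take two points of $P$ at distance at most $D$, exactly one of which lies in $\Lambda$. They are linked, because a translate of the pair lies in $\{0,\dots,D\}^d$ and can be completed to a member of $\mathcal F$. This has three consequences.

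- Every point of $P\setminus\Lambda$ is linked to a point of $P_1$, obtained by rounding its first coordinate down.
- Every point of $P_1$ is linked to a point of $P_3$, since $P_3$ avoids $\Lambda$ and comes within distance $D$ of every point of $K$.
- Neighbors $z$ and $z+De_i$ in $P_3$ are linked to a common point of $P_1$. This is $z-e_1$ if $i\ne1$, and $z+(D-1)e_1$ if $i=1$.

The graph is therefore connected, and Lemma 5 applies. ∎

*Proof of Theorem 2.* Patterns with surjective $E_A(H)$ impose no condition on $H'$, so (a) follows from Lemma 4. Part (b) is Lemma 6(a), with $a=1$ in the first case and $a=\lceil(k-1)/(C-1)\rceil$ in the second.

For (c), put $s=k/C\ge1$. The lower bound holds because $(k-1)/(C-1)\ge s$. For large $C$, Lemma 6(a) with $a=\lceil(m-1)/(\lfloor C^{1/d}\rfloor-1)\rceil$ gives
$$r\le(a+1)^d\le\Big(\frac{s^{1/d}}{1-2C^{-1/d}}+2\Big)^d.$$
This is at most $(1+\delta)s$ once $C\ge C_1$ and $s\ge s_1$, where $C_1$ and $s_1$ depend only on $d$ and $\delta$.

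For $s\le s_1$, take $j=\lfloor(1+\delta)s\rfloor+1$ and $D=j\lceil\sqrt m\rceil$. Then $j$ is bounded and $C>(1+\delta)k/j$. The right side in Lemma 6(b) is $(1+o(1))k/j$ as $m\to\infty$. Since $m\ge C^{1/d}$, that lemma gives $r\le j$ for large $C$. ∎

### 6.7 Proof of Lemma 7

On a small ball $\mathcal U$, each $E_A(H)$ has rank $\rho_A$, and its least nonzero singular value is bounded below. The projector $\Pi_A$ onto $(\operatorname{ran}E_A(H))^\perp$ is continuous there.

The linear map $\mathcal L_H:H'\mapsto(\Pi_AE_A(H'))_{A\in\mathcal F}$ annihilates $H$, and its kernel at $H_\star$ is a line. By continuity, after shrinking $\mathcal U$,
$$\|\mathcal L_HH'\|_F\gtrsim\operatorname{dist}(H',H)\qquad\text{whenever }\|H'\|_F=1.$$

Put $S=E_A(H)T_AE_A(H)^*$. It has the same range as $E_A(H)$, and its nonzero eigenvalues are bounded below. By Weyl's inequality, the eigenvalues of $\hat\Sigma_A-\sigma^2I$ selected by $\hat\Pi_A$ have modulus at most $\zeta$. Hence $\|\hat\Pi_AS\|\le2\zeta$. The two projectors have equal rank, so
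$$\|\hat\Pi_A-\Pi_A\|=\|\hat\Pi_A(I-\Pi_A)\|\lesssim\zeta.$$

The map $\hat{\mathcal L}$ defined with the $\hat\Pi_A$ thus satisfies $\|\hat{\mathcal L}-\mathcal L_H\|\lesssim\zeta$. Comparing $\hat H$ with $H/\|H\|_F$ in (4) gives $\|\mathcal L_H\hat H\|_F\le2\|\hat{\mathcal L}-\mathcal L_H\|$. ∎

### 6.8 Proof of Theorem 3

**Upper bounds.** Each matrix entry below is a sum $\sum_\omega Z_\omega$ in which every term is independent of all but at most $k^2$ terms. Its variance is therefore at most $k^2\sum_\omega\mathbb E|Z_\omega|^2$. By (A4),
$$\bar T_A:=\frac1N\sum_\omega v_A(\omega)v_A(\omega)^*\succeq\gamma I.$$

For the pair estimator, $\mathbb E\hat\Sigma_K=E_K\bar T_KE_K^*+\sigma^2I$. The fourth moment bound and the Cauchy–Schwarz inequality show that every entry has variance $\lesssim(Np^2)^{-1}$. By Chebyshev's inequality and Lemma 7, $\mathcal E\lesssim R/\sqrt N$ for every $L$. Trivially, $\mathcal E\le1$.

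For the pattern estimator, write
$$\hat\Sigma_A=E_AT_AE_A^*+\sigma(E_AG_A+G_A^*E_A^*)+\sigma^2W_A.$$
Here $T_A$, $G_A$ and $W_A$ are the sums of $v_Av_A^*$, $v_Aw_A^*$ and $w_Aw_A^*$ over the occurrences of $A$, divided by $Np^{|A|}$. The noise vector $w_A$ is defined like $y_A$.

The three means are $\bar T_A$, $0$ and $I$, and all entries have variance $\lesssim(Np^r)^{-1}$. With probability at least $3/4$, all deviations are thus $\lesssim(Np^r)^{-1/2}$. For large $\lambda_1$, this implies $T_A\succeq\frac\gamma2I$. Apply Lemma 7 with this random $T_A$. The perturbation consists only of the terms containing $\sigma$, so $\mathcal E\lesssim\sigma R^{r/2}/\sqrt N$.

**Lower bounds.** We use Le Cam's two-point method. For small $\tau\ge0$, we first construct $H_\tau\in\mathcal U$ with
$$\operatorname{dist}(H_\tau,H_\star)\asymp\|H_\tau-H_\star\|_F\asymp\tau$$
and
$$\operatorname{ran}E_A(H_\tau)=\operatorname{ran}E_A(H_\star)\qquad\text{for all }A\in\mathcal F_{r-1}. \tag{5}$$

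If $q=1$, take the line from the proof of Lemma 2(b).

If $q=2$, multiply one row of $H_\star$ by $e^{i\tau}$. This leaves $H_\tau^T\overline{H_\tau}$ unchanged, which gives (5) for one-point patterns. All larger patterns in $\mathcal F_{r_0-1}$ have surjective $E_A(H_\star)$ by Lemma 4, and surjectivity persists for small $\tau$.

Give $\hat x$ independent standard complex Gaussian entries. By Chebyshev's inequality, $\mathbb P(x\notin\mathcal X)\to0$ as $M\to\infty$. Given $\Omega$, the data on different clusters are independent centered Gaussian vectors. We bound the Kullback–Leibler divergence between their laws under $H_\tau$ and $H_\star$, one cluster at a time.

*Clusters with fewer than $r$ points.* The covariance is $E_A(H_\tau)E_A(H_\tau)^*+\sigma^2I$. On the common range in (5), it is bounded below and changes by $O(\tau)$. On the orthogonal complement, it does not change. The divergence is therefore $\lesssim\tau^2$, uniformly in $\sigma$. If $q=2$, it is zero for one-point clusters.

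*Clusters with $b\ge r$ points.* For $\sigma>0$, revealing $\hat x$ can only increase the divergence. By (2), it is at most $b\|H_\tau-H_\star\|_F^2/\sigma^2$.

The total conditional divergence is thus $\lesssim\tau^2(\nu_q+\nu_r/\sigma^2)$, where the second term is absent if $\nu_r=0$. Now apply Pinsker's inequality, Jensen's inequality and Lemma 3(a). The total variation distance between the two laws of $(\Omega,y)$ obeys both
$$\mathrm{TV}\le\mathbb P(\nu_r>0)+O\big(\tau\sqrt{Np^q}\big)\qquad\text{and}\qquad\mathrm{TV}\lesssim\tau\sqrt{Np^q+Np^r/\sigma^2}.$$

In case (a), use the first bound, with $\lambda_0$ so small that $\mathbb P(\nu_r>0)\le1/8$. In case (b), use the second. There we may assume $\sigma>0$, and $\lambda_1\ge1$ makes the claimed lower bound at most $1$. In either case, taking $\tau$ to be a small constant multiple of the claimed bound gives $\mathrm{TV}\le1/4$.

An estimator with accuracy below $\frac12\operatorname{dist}(H_\tau,H_\star)$ would give a test whose two error probabilities sum to at most $\frac12+2\,\mathbb P(x\notin\mathcal X)$. This sum must be at least $1-\mathrm{TV}\ge\frac34$, which is a contradiction for large $M$. ∎

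## 7 Appendix: Randomly permuted bases

The sublinear threshold comes from the band structure of $B$. A small dimension $k$ alone does not produce it.

**Proposition 1.** Replace $B$ by $B^\pi(t,\kappa)=B(\pi(t),\kappa)$, where $\pi$ is a uniformly random permutation. Fix a mask with $1\le|\Omega|\le N/(36k\log N)$, and let $\sigma=0$. With probability at least $1-1/N$, the following holds for all $x$, all $H$ and all invertible $G\in\mathbb C^{k\times k}$: some pair $(GH,x')$ produces the same data as $(H,x)$.

*Proof.* We use the following inequality [23, Corollary 10.3]. Let $(S_{tt'})$ be an $N\times N$ array of Hermitian $\ell\times\ell$ matrices with total sum zero and norms at most $b$. Put $v=N^{-1}\|\sum_{t,t'}S_{tt'}^2\|$. Then, for $z\ge0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tS_{t\pi(t)}\Big)\ge z\Big)\le\ell\exp\Big(\frac{-z^2}{12v+4\sqrt2\,bz}\Big).$$

Let $\ell=k|\Omega|$. Let $a_{tt'}$ be the tensor product of column $t$ of $\sqrt NF_\Omega$ with the transpose of row $t'$ of $B$. Then $\|a_{tt'}\|_2^2=\ell$, and the average of $a_{tt'}a_{tt'}^*$ is $I$. For $S_{tt'}=I-a_{tt'}a_{tt'}^*$, we may take $b=\ell$, and $v=N(\ell-1)$.

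If the vectors $a_{t\pi(t)}$ do not span $\mathbb C^\ell$, then $\lambda_{\max}(\sum_tS_{t\pi(t)})=N$. This has probability at most $\ell e^{-N/(18\ell)}\le1/N$.

Otherwise the map $Z(x)=F_\Omega\operatorname{diag}(x)B^\pi$ is surjective. Choose $x'$ with $Z(x')=Z(x)G^{-1}$. Then $Z(x')GH=Z(x)H$, so the data agree. ∎
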